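\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\prf}{\noindent{\bf Proof:} }
\newcommand{\eprf}{\hfill$\Box$\medskip}
\newcommand{\ot}{\mathit{ot}}
\newcommand{\fin}{\mathit{fin}}

\title{Responsibility for Missed Deadlines in Team Plans:\\
An $N^\epsilon$-Approximation for Staircase Constraints\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a team plan misses its deadline, the tasks with the highest degree of responsibility are those in a smallest set of late tasks whose punctuality would have saved it. We consider plans in which the completion time of a task is an arbitrary nondecreasing function of its starting time, given as a table. For every fixed $\epsilon>0$, we give a randomised quasi-polynomial-time algorithm that finds tasks whose responsibility is within a factor $N^\epsilon$ of the highest, where $N$ is the input size. This follows from a general theorem. The same guarantee holds for minimising the cost of violated constraints in any system of two-variable constraints, over an explicitly listed ordered domain, in which each constraint is monotone or antitone in each variable. The theorem also gives quasi-polynomial-time $N^\epsilon$-approximations for separators in temporal graphs, for fire containment in general graphs, and for repairing integer programs with two variables per inequality and polynomially bounded ranges.
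\end{abstract}

\noindent{\bf Keywords:} causality; responsibility; team plans; approximation algorithms

\section{Introduction}

A team can perform every task in its plan and still fail, by finishing too late. It is then natural to ask whose delays mattered most. The size of a delay is a poor guide. If a road can be closed for surfacing only once a week, then a day lost in laying cables may cost the project a week, or may cost nothing. Working hours, timetables and holidays all have this effect.

Alechina, Halpern and Logan \cite{AHL} showed how to attribute the failure of a team plan to agents, using Halpern's definition of causality \cite{H15} and the degree of responsibility of Chockler and Halpern \cite{CH}. They motivate their work by a road project that overruns its deadline, and by the need to identify the agents who are most responsible. However, their model has no durations, and their polynomial-time result for responsibility concerns models with conjunctive equations. Once delays accumulate, finding the most responsible tasks becomes a difficult optimisation problem.

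Even for constant durations, the weighted form of this problem is the deadline version of the \emph{discrete time-cost tradeoff problem}. The best approximation ratios we know of are the largest duration \cite{Sk} and half the number of tasks in a longest chain \cite{DHV}. Both can be linear in the number of tasks. No constant ratio is achievable in polynomial time, assuming the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$ \cite{Sv}.

Related problems have similarly wide gaps. On graphs with $n$ vertices, the best ratios we know of are:
\begin{itemize}
\item $O(n^{2/3})$ for length-bounded edge cuts \cite{Baier} (see also \cite{CK,Lee});
\item $O(\sqrt n)$ for fire containment with the fewest resources \cite{ACHS};
\item the number of time steps, for separators in temporal graphs \cite{KKK,HKP}.
\end{itemize}
The deletion of difference constraints, which covers the problems with constant durations, has also been studied in parameterised complexity \cite{BGMM}.

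In this paper we treat all these problems together. A \emph{staircase constraint} is a constraint on two variables that is monotone or antitone in each. It need not be linear, convex or invariant under shifts of time. Our main result (Theorem~\ref{thm:main}) is that, for every fixed $\epsilon>0$, the least cost of violated constraints in a system of staircase constraints of size $N$ can be approximated within $N^\epsilon$ in randomised quasi-polynomial time. Hard constraints, such as the deadline, are satisfied exactly. If we drop the staircase condition, or allow three variables, then it is NP-hard even to decide whether the least cost is zero.

The result has two limitations. The earlier algorithms above run in polynomial time, and ours does not. Also, the domain is listed explicitly, so deadlines and durations are in effect written in unary.

The algorithm rounds a Sherali--Adams relaxation \cite{SA}, and borrows several ideas. We encode two-variable constraints by implications between thresholds, as in \cite{HMNT}. We use geometrically distributed radii, as in \cite{LS}, and assign literals ball by ball, as in work on 2-CNF deletion \cite{KPRT}. Our choice between conditioning and passing to much smaller subproblems is in the spirit of subexponential algorithms for unique games \cite{ABS,BRS}. Levey and Rothvoss \cite{LR} used the same hierarchy for a different scheduling problem. The new part is a recursion that makes the many implications of one constraint tend to fail together.

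Section~\ref{sec:cause} recalls causality and responsibility, and Section~\ref{sec:plans} adds time to team plans. Section~\ref{sec:translation} gives the causal model and the corresponding constraints. Section~\ref{sec:complexity} proves the main theorem and derives its consequences, and Section~\ref{sec:conclusions} concludes.

\section{Causality and Responsibility}\label{sec:cause}

We use the definitions of \cite{H15,H16}, as presented in \cite{AHL}. An acyclic causal model $M$ has one equation for each endogenous variable. A \emph{context} $\vec u$ fixes the exogenous variables, and hence all the others. We write $(M,\vec u)\models[\vec X\gets\vec x]\varphi$ if $\varphi$ holds after the equations for $\vec X$ are replaced by the constants $\vec x$.

\begin{definition}\rm
$\vec X=\vec x$ is a \emph{cause} of $\varphi$ in $(M,\vec u)$ if:
\begin{description}
\item[AC1.] Both $\vec X=\vec x$ and $\varphi$ hold in $(M,\vec u)$.
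\item[AC2.] For some values $\vec x'$, and some variables $\vec W$ with actual values $\vec w$, we have $(M,\vec u)\models[\vec X\gets\vec x',\vec W\gets\vec w]\neg\varphi$.
\item[AC3.] No proper subset of $\vec X$ satisfies AC1 and AC2.
\end{description}
The \emph{degree of responsibility} of $X=x$ is $1/k$, where $k$ is the least value of $|\vec X|+|\vec W|$ over causes containing $X=x$ and sets $\vec W$ witnessing AC2. It is $0$ if there is no such cause.
\end{definition}

\section{Team Plans with Deadlines}\label{sec:plans}

A team plan \cite{AHL} has a finite set of tasks, an assignment of tasks to agents, and a partial order $\prec$ with first task $\mathit{Start}$ and last task $\mathit{Finish}$. A task must wait for all its predecessors. We assume that every task is eventually performed, so preconditions play no further role.

\begin{definition}\rm
A \emph{timed team plan} is a team plan together with an integer deadline $H$ and, for each task $t$, tables of nondecreasing functions $p_t,q_t$ from $\{0,\dots,H+1\}$ to itself such that $i\le p_t(i)\le q_t(i)$.
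\end{definition}

If $t$ can begin at time $i$, then it ends at $p_t(i)$ when its agent is punctual, and at $q_t(i)$ when its agent is late. The value $H+1$ stands for any time after the deadline. Monotonicity says only that being ready later never leads to finishing earlier. $\mathit{Start}$ and $\mathit{Finish}$ take no time, and we assume that the deadline is met when everyone is punctual.

For example, let $t_1\prec t_2\prec t_3$ be laying cables, surfacing the road and painting it. Their planned durations are $5$, $2$ and $1$ days, and their actual durations are $8$, $4$ and $3$. Surfacing can begin only on a day divisible by $7$, and $H=17$. The work actually ends on day $21$. It would have ended on day $14$ had $t_1$ been punctual, and on day $17$ had both $t_2$ and $t_3$ been punctual. Neither $t_2$ nor $t_3$ alone could have saved the deadline.

\section{Translating Timed Plans to Causal Models and Constraints}\label{sec:translation}

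The causal model of a timed plan has two variables for each task. The binary variable $\ot(t)$, for `$t$ is on time', is determined by the context. The completion time $\fin(t)$ has the equation
\[
\fin(t)=\begin{cases}p_t(i)&\text{if }\ot(t)=1,\\ q_t(i)&\text{if }\ot(t)=0,\end{cases}
\qquad\text{where } i=\max_{t'\prec t}\fin(t'),
\]
and an empty maximum is $0$. Fix a context in which $\fin(\mathit{Finish})>H$. Just as \cite{AHL} concentrates on intentions, \emph{we count only causes consisting of the variables $\ot(t)$}, which are the ones that agents control. The responsibility of a late task $t$ is that of $\ot(t)=0$. A \emph{repair} is a set of late tasks such that the deadline is met if they are all made punctual.

\begin{proposition}\label{prop:repair}
The causes of the missed deadline are exactly the minimal repairs, and $\vec W$ can be taken to be empty. Hence the highest responsibility of any task is $1/k^*$, where $k^*$ is the size of a smallest repair.
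\end{proposition}

\prf Consider an intervention that witnesses AC2 for $\vec X$, and let $Y$ be the set of tasks that it changes from late to punctual. If we only make $Y$ punctual, no completion time exceeds its actual value. By induction along $\prec$, none exceeds its value under the given intervention either. So $Y$ is a repair. Conversely, every repair satisfies AC1 and AC2 with $\vec W$ empty. The claim now follows from AC3. \eprf

In the example, $t_1$ has responsibility $1$, while $t_2$ and $t_3$ have responsibility $1/2$. We aim to find highly responsible tasks, because estimating the responsibility of a named task is intractable for every approximation factor. The proof adapts a familiar argument about chordless paths (cf.\ \cite{Bi}).

\begin{proposition}\label{prop:named}
It is NP-hard to decide whether a given task has positive responsibility, even for constant durations.
\end{proposition}

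\prf Given a 3-CNF formula, form a sequence of $\ell$ layers. First comes a layer of two literals for each variable, then a single task $t^*$, and then a layer of literal occurrences for each clause. Each layer precedes the next. All these tasks are late, with planned duration $1$ and actual duration $2$. Join each literal in a variable layer to each occurrence of its negation through a new punctual task, a \emph{chord}, whose duration is twice the number of layers that it skips. Let $H=2\ell-1$.

Every path from the first layer to the last, along these connections, has length $2\ell$. So the repairs are the sets of late tasks that meet all such paths. Now $t^*$ is in a minimal repair iff some repair ceases to be one when $t^*$ is removed. This happens iff some path through $t^*$ has no chord joining two of its tasks: given such a path, take $t^*$ and all late tasks off the path. Such a path exists iff the formula is satisfiable. \eprf

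We now define the general problem.

\begin{definition}\rm
A constraint on two variables with domain $\{0,\dots,m\}$ is a \emph{staircase constraint} if each variable has a direction, up or down, such that moving it in that direction never turns a violating pair into a satisfying one. A \emph{staircase system} is a set of such constraints, given as tables. Each constraint $e$ is either \emph{hard}, or \emph{soft} with a rational cost $c_e\ge0$. A \emph{solution} is an assignment that satisfies the hard constraints. Its cost is the total cost of the soft constraints that it violates.
\end{definition}

Examples include bounds on one variable, all inequalities $au+bv\le c$ over integers $u,v$, and, more generally, $f(u)+g(v)\le c$ where each of $f$ and $g$ is nondecreasing or nonincreasing. Without the staircase condition we could express 3-colouring, and with three variables we could express 3-SAT.

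A timed plan and a context determine a staircase system with variables $u_t,v_t\in\{0,\dots,H+1\}$. Its hard constraints are
\[
u_t\ge v_{t'}\quad(t'\prec t),\qquad v_t\ge p_t(u_t),\qquad v_{\mathit{Finish}}\le H.
\]
Each late task also has the soft constraint $v_t\ge q_t(u_t)$, of cost $1$. The schedule produced by a repair of size $k$ is a solution of cost at most $k$. Conversely, take a solution and make punctual the tasks whose soft constraints it violates. By induction $\fin(t)\le v_t$ for all $t$, so these tasks form a repair.

\section{The Complexity of Approximation for Staircase Systems}\label{sec:complexity}

\begin{theorem}\label{thm:main}
There is a randomised algorithm that, given a staircase system of size $N$ that has a solution, and an integer $r$ with $(\log_2N)^{100}\le r\le N$, runs in expected time $N^{O(r\log N)}$ and returns a solution. With probability at least $2/3$, its cost is within a factor
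\[
N^{O\left(\sqrt{\log\log N/\log r}\right)}
\]
of the minimum. In particular, for every fixed $\epsilon>0$, the factor $N^\epsilon$ can be achieved in expected time $2^{(\log N)^{O(1)}}$.
\end{theorem}

For the last sentence, take $r=\lceil(\log_2N)^{c}\rceil$ with $c\ge100$ a sufficiently large multiple of $1/\epsilon^2$. Small instances can be solved by exhaustive search, so we assume throughout that $N$ is large.

\paragraph{Literals and ladders.}
A \emph{literal} is a statement $u\ge i$, with $0\le i\le m+1$, or its negation. We may assume that there are at most $N$ literals. An \emph{event} is a conjunction of two literals, possibly equal.

Let $e$ be a constraint on $u$ and $v$. Let $y_i$ be $u\ge i$ or $u\le i$, according to the direction that preserves violation, and define $y'_j$ similarly for $v$. The implications $y_i\to\neg y'_j$, over all violating pairs $(i,j)$, form a \emph{ladder} of $e$. Their contrapositives form a second ladder. An assignment violates $e$ iff it violates an implication in one of these ladders. The antecedents in a ladder, which we call its \emph{tails}, are totally ordered by implication.

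\paragraph{Parameters and the relaxation.}
Put
\[
K=\lceil\log_2N\rceil+1,\quad A=2^{14}K^3,\quad
R=\left\lceil e^{\sqrt{\ln r\,\ln\ln N}}\right\rceil,\quad
D=\left\lceil\frac{2\ln(10N^2)}{\ln R}\right\rceil .
\]
For large $N$ we have $(KA)^2\le R\le N$.

The relaxation asks for a probability distribution on the assignments to each set of at most $rD+6$ variables. These distributions must have consistent marginals, and each hard constraint must hold with probability $1$. We write $\mu(\psi)$ for the resulting probability of a statement $\psi$ about at most $rD+6$ variables. Every use of $\mu$ below respects this limit. The symbol $\Pr$ is reserved for the algorithm's own random choices. Let
\[
x_e(\omega)=\mu(\omega\wedge e\text{ is violated}),\qquad x_e=x_e(\mathit{true}).
\]
We minimise $\sum_ec_ex_e$ over the soft constraints. This linear program has size $N^{O(rD)}$, and its value is at most the minimum cost of a solution. Fix an optimal $\mu$.

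A function $Q$ on events is \emph{increasing} if $\mu(z\wedge\neg z')=0$ implies $Q(z)\le Q(z')$; \emph{decreasing} is defined analogously. We say that $Q$ \emph{breaks} $z\to z'$ if $Q(z)=1$ and $Q(z')=0$, and that it breaks a ladder if it breaks one of its implications.

Comparing $\mu(z)$ with a uniform random threshold breaks each implication of $e$ with probability at most $x_e$. But a ladder can have $m+1$ tails, and different implications can be broken by different thresholds. Avoiding this loss is the main difficulty. We start with a simple consequence of the tails being ordered.

Let $B$ be a set of at most $N$ \emph{centres}. Give each $b\in B$ an independent \emph{level} $G_b\in\{0,\dots,K-1\}$, with $\Pr[G_b\ge i]=2^{-i}$. Given numbers $d_b(z)$ and a \emph{step} $\delta>0$, call $b$ \emph{critical} for $z$ if $d_b(z)\le(G_b+1)\delta$ and no centre $b'$ of higher level has $d_{b'}(z)\le(G_b+1)\delta$.

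\begin{lemma}\label{lem:critical}
Let $C$ be a finite totally ordered set on which the functions $d_b$ are all nondecreasing, or all nonincreasing. The expected number of centres that are critical for some $z\in C$ is at most $K$.
\end{lemma}

\prf Fix $i<K-1$. The sets $\{b:d_b(z)\le(i+1)\delta\}$, for $z\in C$, are nested, so we can list $B$ in an order in which they are all initial segments. A critical centre of level $i$ precedes every centre of higher level in this list. The probability that the $j$th centre has level $i$ and no earlier one has a higher level is $2^{-i-1}(1-2^{-i-1})^{j-1}$. These probabilities sum to at most $1$. Finally, the expected number of centres of level $K-1$ is at most $1$. \eprf

The next lemma is the main step. It replaces a sharp threshold by an approximate one that seldom breaks a ladder.

\begin{lemma}\label{lem:threshold}
Let $\eta=1/(8K)$, let $b_0$ be a literal with $\mu(b_0)\ge1/2$, and let $i\in\{0,\dots,K-1\}$. In expected time $N^{O(rD)}$ we can sample an increasing function $Q$ from events to $\{0,1\}$ such that:
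\begin{enumerate}
\item[(a)] $Q(z)=1$ if $\mu(b_0\wedge\neg z)\le i\eta$, and $Q(z)=0$ if $\mu(b_0\wedge\neg z)\ge(i+1)\eta$.
\item[(b)] There is a set of \emph{bad} runs, of probability at most $1/(10N)$, such that for each ladder of each soft constraint $e$,
\[
\Pr[\text{the run is not bad and $Q$ breaks the ladder}]\le\beta x_e,
\]
where $\beta=N^{O(\sqrt{\log\log N/\log r})}$.
\end{enumerate}
\end{lemma}

\prf We build a tree of threshold tests, each computed from a random sample of finer tests at its children. A broken implication will be traced down the tree to a node at which its constraint is violated with noticeable probability. We then show that a whole ladder is unlikely to reach any such node.

\paragraph{Step 1: the tree.}
A node is a tuple $\nu=(\omega,s,\sigma,U)$. Here $\omega$ is a conjunction of literals, $s\in\{0,1\}$ is a truth value, the \emph{scale} $\sigma\le\mu(\omega)$ is a power of two, and $U$ is a set of literals. For an event $z$, put
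\[
F_\nu(z)=\mu(\omega\wedge(z=s)).
\]
The interval $[\sigma,2\sigma)$ is divided into $R$ half-open \emph{windows} of equal width $w$. Each node has its own values of
\[
w=\sigma/R,\qquad \delta=w/(4K),\qquad \kappa=\delta/6,\qquad g=w/A .
\]
The root has $\omega=b_0$ and $s=0$, and its set $U$ contains all literals. Its scale is chosen so that $(i+\frac12)\eta\in[\sigma,2\sigma)$; thus $\eta/4<\sigma\le1/8$. Let $I_0$ be the window containing $(i+\frac12)\eta$. Since $R\ge2K$, we have $I_0\subseteq[i\eta,(i+1)\eta]$.

Nodes of depth $D$ are leaves. At any other node $\nu$, the \emph{centres} of a window $[\theta,\theta+w)$ are the literals $b\in U$ with $\theta+w/2\le F_\nu(b)<\theta+w$. For a centre $b$, put
\[
d_b(z)=\mu(\omega\wedge(b=s)\wedge(z\ne s)).
\]
Draw fresh levels for the centres. Let $U_b$ consist of the $z\in U$ such that $F_\nu(z)$ is in the window of $b$, and $b$ is critical for $z$ among the centres of that window, with step $\delta$. By Lemma~\ref{lem:critical}, the expectation of $\sum_b|U_b|$ is at most $K|U|$. Redraw the levels until this sum is at most $2K|U|$. Each attempt succeeds with probability at least $1/2$, so redrawing at most doubles the expectation of any nonnegative quantity.

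The $r$ centres with the largest sets $U_b$, taken over all windows, form the \emph{main group} (if there are fewer, it contains them all). Every other centre $b$ forms a group by itself, and satisfies
\begin{equation}\label{eq:small}
|U_b|\le2K|U|/r.
\end{equation}
For each group, consider each conjunction $\omega'$ with $\mu(\omega')>0$ that extends $\omega$ by a truth value for every centre in the group. Create a child $(\omega',1-s,\sigma',U')$ for every power of two $\sigma'$ with
\begin{equation}\label{eq:scales}
\frac{\kappa\,\mu(\omega')}{4\mu(\omega)}<\sigma'\le\min\{w,\mu(\omega')\}.
\end{equation}
This child \emph{serves} the centres of its group to which $\omega'$ gives the value $s$, and $U'$ is the union of their sets $U_b$.

Since $\kappa\le w\le\mu(\omega)$, there is a scale satisfying (\ref{eq:scales}), and the smallest is at most $\kappa\mu(\omega')/(2\mu(\omega))$. The ratio $\mu(\omega)/\sigma$ is at most $32K$ at the root. By (\ref{eq:scales}), it grows by a factor of at most $96KR$ from parent to child. So the number of scales for any one $\omega'$ is at most
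\[
S=1+\log_2\bigl(32K(96KR)^D\bigr)=O(\log N).
\]
The tree therefore has $N^{O(rD)}$ nodes.

\paragraph{Step 2: marking windows.}
At the root, mark only $I_0$. Next consider a group at a node $\nu$. Mark each window of each of the group's children independently, with probability equal to its width divided by the value $g$ of $\nu$. This is at most $1$, because the width is at most $w/R\le g$.

For a centre $b$ of the group and an event $z$, consider the marked windows of the children $\nu'$ that serve $b$. Let $X_b^-(z)$ be $g$ times the number whose right endpoint is at most $F_{\nu'}(z)$. Define $X_b^+(z)$ in the same way with left endpoints. We claim that, with probability at least $1/2$, all such $b$ and $z$ satisfy
\begin{equation}\label{eq:estimate}
X_b^-(z)\ge\min\{d_b(z),w\}-2\kappa,\qquad
X_b^+(z)\le d_b(z)+2\kappa\ \text{ if }d_b(z)\le w.
\end{equation}

To see this, note that $d_b(z)$ is the sum of the numbers $f_{\omega'}=\mu(\omega'\wedge(z\ne s))$ over the $\omega'$ that give $b$ the value $s$. The windows belonging to one $\omega'$ tile an interval. This interval begins at or below $\kappa\mu(\omega')/(2\mu(\omega))$ and ends above $\min\{w,\mu(\omega')\}$. A window containing $f_{\omega'}$ has width at most $f_{\omega'}/R$. So $\omega'$ contributes at most $(1+1/R)f_{\omega'}$ to the mean of $X_b^+(z)$, and at least
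\[
(1-1/R)\min\{f_{\omega'},w\}-\frac{\kappa\,\mu(\omega')}{2\mu(\omega)}
\]
to the mean of $X_b^-(z)$. As $w/R\le\kappa/2$, the means satisfy (\ref{eq:estimate}) with $\kappa$ in place of $2\kappa$.

If the mean of $X_b^-(z)$ exceeds $2w$, we ignore some windows so as to bring it into $[w,2w]$. Each relevant sum then has mean at most $2w$ and independent terms in $\{0,g\}$. By Bernstein's inequality, it differs from its mean by more than $\kappa$ with probability at most
\[
2e^{-\kappa^2/(6wg)}\le2e^{-3K}\le1/(4N^3).
\]
There are at most $2N^3$ sums, which proves the claim.

We redraw the marks of each group until (\ref{eq:estimate}) holds. This at most doubles the probability that a given window is marked. Given the tree, different groups have independent marks.

\paragraph{Step 3: the tests.}
For each node $\nu$ and each of its windows $I=[\theta,\theta+w)$, we define a function $P_{\nu,I}$ from events to $\{0,1\}$. It will be increasing if $s=1$ and decreasing if $s=0$, and will satisfy
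\begin{equation}\label{eq:test}
P_{\nu,I}(z)=\begin{cases}0&\text{if }F_\nu(z)<\theta+w/4,\\ 1&\text{if }F_\nu(z)\ge\theta+3w/4.\end{cases}
\end{equation}
At depth $D$, let $P_{\nu,I}(z)=1$ iff $F_\nu(z)\ge\theta+w/2$. At other nodes, for each centre $b$, put
\[
X_b(z)=g\sum P_{\nu',I'}(z),
\]
where the sum is over the marked windows $I'$ of children $\nu'$ serving $b$. Say that $b$ \emph{accepts} $z$ if $X_b(z)\le(G_b+\frac12)\delta$. Let $P_{\nu,I}(z)=1$ iff $F_\nu(z)\ge\theta+3w/4$ or some centre of $I$ accepts $z$.

The children have the opposite value of $s$, so $P_{\nu,I}$ is monotone in the required direction. By (\ref{eq:test}) for the children, $X_b^-\le X_b\le X_b^+$. Hence (\ref{eq:estimate}) and $\delta=6\kappa$ give
\begin{equation}\label{eq:accept}
d_b(z)\le G_b\delta+\kappa\ \Longrightarrow\ b\text{ accepts }z\ \Longrightarrow\ d_b(z)\le(G_b+1)\delta-\kappa .
\end{equation}
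In particular, if a centre $b$ of $I$ accepts $z$, then $d_b(z)\le w/4$, and so $F_\nu(z)\ge F_\nu(b)-d_b(z)\ge\theta+w/4$. This proves (\ref{eq:test}).

Let $Q=1-P_{\mathrm{root},I_0}$. This function is increasing and satisfies (a), and the construction takes the stated time. It remains to prove (b).

\paragraph{Step 4: tracing a broken implication.}
A literal $z$ \emph{visits} a node $\nu$ if $z$ belongs to its set $U$, some window of $\nu$ is marked, and $F_\rho(z)$ is in a marked window of $\rho$ for every proper ancestor $\rho$. It \emph{hits} $\nu$ if, in addition, $F_\nu(z)$ is in a marked window of $\nu$. A run is \emph{bad} if some literal hits a node of depth $D$. A node is \emph{unstable} for $e$ if $x_e(\omega)\ge\kappa$.

Suppose that the run is not bad, and that $Q$ breaks an implication $z\to z'$ of $e$. We claim that $z$ visits a node that is unstable for $e$.

Let $\tilde z=z\wedge z'$. As $Q$ is increasing, $Q(z)=1$ and $Q(\tilde z)=0$. So the root is a node $\nu$ that $z$ visits and that has a marked window $I=[\theta,\theta+w)$ with
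\[
P_{\nu,I}(z)\ne P_{\nu,I}(\tilde z).
\]
It suffices to show that any such node is unstable or has a child of the same kind.

Assume that $\nu$ is not unstable. The events $z$ and $\tilde z$ differ only when $e$ is violated. Thus $F_\nu$, and each $d_b$, takes values at $z$ and $\tilde z$ that differ by less than $\kappa$. By (\ref{eq:test}), $F_\nu(z)\in I$. So $z$ hits $\nu$, and $\nu$ has depth less than $D$.

No centre $b'$ of $I$ has $d_{b'}(z)\le G_{b'}\delta$, for by (\ref{eq:accept}) it would accept both events. In particular, $z$ is not itself a centre of $I$. Therefore $F_\nu(z)<\theta+w/2$ and $F_\nu(\tilde z)<\theta+3w/4$. It follows that some centre $b$ of $I$ accepts exactly one of the two events, and (\ref{eq:accept}) gives $d_b(z)\le(G_b+1)\delta$. Every centre $b'$ of $I$ of higher level has $d_{b'}(z)>G_{b'}\delta\ge(G_b+1)\delta$. So $b$ is critical for $z$, and $z\in U_b$.

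Since $X_b(z)\ne X_b(\tilde z)$, some child serving $b$ has a marked window whose test distinguishes $z$ from $\tilde z$. The literal $z$ visits this child, which proves the claim.

\paragraph{Step 5: bad runs are rare.}
Fix a literal $z$. It can hit a node only if it hits the parent. Suppose that it hits $\nu$; this does not depend on the levels drawn at $\nu$ or on the marks of its children.

The expected number of centres $b$ with $z\in U_b$ is at most $2K$, and each has $d_b(z)\le w/4$. Fix one of them. For each $\omega'$ giving $b$ the value $s$, at most one window of the corresponding children contains $f_{\omega'}$. It is marked with probability at most $2f_{\omega'}/(Rg)$. The sum over $\omega'$ is $2d_b(z)/(Rg)\le A/(2R)$.

So the expected number of children of $\nu$ that $z$ hits is at most $KA/R\le R^{-1/2}$. The probability of a bad run is therefore at most $NR^{-D/2}\le1/(10N)$.

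\paragraph{Step 6: visits to unstable nodes are rare.}
Fix a ladder of $e$, with set of tails $C$. Call a node \emph{touched} if its set $U$ meets $C$. Only touched nodes can be visited by a tail, and the parent of a touched node is touched.

First fix the tree. Let $\nu_0,\dots,\nu_k$ be a path from the root, with window widths $w_0,\dots,w_k$. Each $F_{\nu_j}$ is monotone along $C$, so the window containing $F_{\nu_j}(z)$ changes at most $R-1$ times as $z$ runs through $C$. Hence the tails determine at most $1+k(R-1)$ sequences of windows at $\nu_0,\dots,\nu_{k-1}$. There are $R$ choices of a window at $\nu_k$. Each resulting sequence is entirely marked with probability at most
\[
\prod_{j=1}^k\frac{2w_j}{w_{j-1}/A}=(2A)^k\,\frac{w_k}{w_0}.
\]
So some tail visits $\nu_k$ with probability at most $(k+1)R^2(2A)^kw_k/w_0$. If $\nu_k$ is unstable, then $w_k\le24Kx_e(\omega_{\nu_k})$. Also, $1/w_0\le32KR$. Given the tree, the probability that some tail visits an unstable node is thus at most
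\begin{equation}\label{eq:visit}
768(D+1)K^2R^3(2A)^D\sum_{\nu\text{ touched}}x_e(\omega_\nu).
\end{equation}

We now bound the expectation of this sum. Define $\gamma>0$ by $(r/(2K))^\gamma=2KR$, and give each node the \emph{weight} $x_e(\omega)|U|^\gamma$. Consider a touched node. The conjunctions $\omega'$ of any one group partition $\omega$, so the values $x_e(\omega')$ of that group's children sum to at most $Sx_e(\omega)$.

The children of the main group therefore have total weight at most $Sx_e(\omega)|U|^\gamma$. Any other group $\{b\}$ has touched children only if $U_b$ meets $C$. The functions $d_b$ are all monotone along $C$ in the same direction. Applying Lemma~\ref{lem:critical} to each window, and allowing for redrawing, the expected number of such groups is at most $2KR$. By (\ref{eq:small}), the expected total weight of their children is at most
\[
2KR\cdot Sx_e(\omega)\,(2K|U|/r)^\gamma=Sx_e(\omega)|U|^\gamma .
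\]
Hence the expected total weight of the touched nodes at depth $k$ is at most $(2S)^kN^\gamma x_e$. Touched nodes have $|U|\ge1$. Together with Step 4 and (\ref{eq:visit}), this proves the inequality in (b) with
\[
\beta=768(D+1)^2K^2R^3(4AS)^DN^\gamma .
\]
Finally, $\gamma=O(\log R/\log r)$ and $r\le N$, so
\[
\frac{\log\beta}{\log N}=O\left(\frac{\log\log N}{\log R}+\frac{\log R}{\log r}\right)
=O\left(\sqrt{\frac{\log\log N}{\log r}}\right).
\]
\eprf

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
Take as centres all literals $b$ with $\mu(b)\ge1/2$, with $d_b(z)=\mu(b\wedge\neg z)$ and step $\eta$. Draw their levels. Then apply Lemma~\ref{lem:threshold} to each $b$, with $i=G_b$, to obtain $Q_b$. We cannot have $Q_b(z)=Q_b(\neg z)=1$, since (a) would then give $\mu(b)<1/4$.

List the centres in order of decreasing level, breaking ties arbitrarily. For each pair of complementary literals, find the first centre $b$ such that $Q_b$ is $1$ on one of them, and make that one true. There is such a centre, because one member $z$ of the pair is a centre, and $Q_z(z)=1$.

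Suppose that an implication $z\to z'$ fails, so that $z$ is made true by some $b$ and $\neg z'$ by some $b'$. If $b$ is no later than $b'$, then $Q_b(z')=0$, and $Q_b$ breaks $z\to z'$. Moreover, by (a), $b$ is critical for $z$, since $Q_b(z)=1$ and every centre of higher level gives $z$ the value $0$. If $b'$ is earlier than $b$, the same reasoning applies to $b'$ and the contrapositive $\neg z'\to\neg z$.

The functions $Q_b$ are increasing, so no implication that holds with $\mu$-probability $1$ can fail. The true literals therefore describe a value for each variable, and these values satisfy all hard constraints.

If a soft constraint $e$ is violated, then one of its two ladders is broken by some $Q_b$ with $b$ critical for a tail of that ladder. By Lemma~\ref{lem:critical}, each ladder has at most $K$ such centres in expectation. These centres are determined by the levels, before the functions $Q_b$ are sampled. So the probability that $e$ is violated and no run is bad is at most $2K\beta x_e$.

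Some run is bad with probability at most $1/10$. By Markov's inequality, the cost is at most $10K\beta\sum_ec_ex_e$ with probability at least $1-\frac1{10}-\frac15>\frac23$. The expected time is $N^{O(rD)}$, and $D=O(\log N)$. \eprf

We can now return to team plans.

\begin{theorem}\label{thm:plans}
Fix $\epsilon>0$. Given a timed team plan of size $N$, including its tables, and a context in which it misses its deadline, a cause can be found in randomised quasi-polynomial time such that, with probability at least $2/3$, every task in it has responsibility at least $N^{-\epsilon}$ times the highest responsibility of any task.
\end{theorem}

\prf The system of Section~\ref{sec:translation} has size polynomial in $N$. Theorem~\ref{thm:main}, with a suitably smaller $\epsilon$, gives a repair of size at most $N^\epsilon k^*$. Remove tasks from it until it is minimal, and apply Proposition~\ref{prop:repair}. \eprf

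If each agent has at most one late task, the same statement holds for agents. The main theorem also applies to the other problems in the introduction.

\begin{corollary}\label{cor:other}
For every fixed $\epsilon>0$, the following problems have randomised quasi-polynomial-time $N^\epsilon$-approximations, where $N$ is the input size with times, lengths and ranges of variables written in unary:
\begin{enumerate}
\item[(a)] deleting a cheapest set of inequalities to make an integer program with two variables per inequality feasible;
\item[(b)] minimum length-bounded cut, and the deadline version of the discrete time-cost tradeoff problem;
\item[(c)] minimum temporal separator;
\item[(d)] resource minimisation for fire containment, in directed or undirected graphs.
\end{enumerate}
\end{corollary}

\prf Part (a) is a special case of Theorem~\ref{thm:main}.

For (b), to cut all paths of length at most $\ell$ from $s$ to $t$, use a variable $h_v\in\{0,\dots,\ell+1\}$ for each vertex. Require $h_s=0$ and $h_t=\ell+1$, and make $h_v-h_u\le\mathrm{length}(u,v)$ soft for each arc. An undirected edge is treated as two arcs. By \cite{Sk} (see \cite[Proposition 4]{DHV}), the time-cost tradeoff problem reduces to the case in which each job has a free slow mode and a paid fast mode. This is the system of Section~\ref{sec:translation}, with costs.

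In (c), each edge is available at specified times in $\{1,\dots,\tau\}$. We must delete the fewest vertices other than $s$ and $t$ so that no path from $s$ to $t$ uses nondecreasing times. Give each vertex an arrival time $a_v$ and a departure time $h_v$ in $\{0,\dots,\tau+2\}$. Require $h_s=0$ and $a_t=\tau+2$. For an edge from $u$ to $v$ at time $i$, require that $h_u\le i$ implies $a_v\le i$ (or $a_v\le i+1$, if times must strictly increase). The soft constraints are $h_v\le a_v$, for $v\ne s,t$. The vertices whose constraints a solution violates form a separator. Conversely, the earliest arrival times after deleting a separator give a solution that violates only its constraints.

In (d), a fire starts at a vertex $s$ of an $n$-vertex graph on day $0$. On each later day we protect up to $k$ unburnt vertices, and the fire then spreads to all unprotected neighbours of burning vertices. We want the least $k$ that saves a given set of terminals. Use variables $a_v,h_v\in\{0,\dots,n\}$, where $n$ means never. Require $h_s=0$, $h_v=n$ for terminals, and $a_v\le h_u+1$ for each arc $(u,v)$. For each $v\ne s$ and each $j\ge0$ with $2^j<n$, add a soft constraint of cost $2^{-j}$:
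\[
a_v<2^{j+1}\ \Longrightarrow\ h_v\le a_v .
\]
Given a strategy of rate $k$, let $a_v$ be the day on which the fire first threatens $v$, and $h_v$ the day on which $v$ burns. Constraint $(v,j)$ is violated only if $v$ is protected before day $2^{j+1}$. So the cost is at most $2k$ for each $j$, and $O(k\log n)$ in all.

Conversely, take a solution of cost $c$. Protect $v$, if it is still unburnt, by day $2^j$, for the least $j$ such that $(v,j)$ is violated. At most $ci$ vertices are due by day $i$, so rate $\lceil c\rceil$ suffices. We show by induction that if $v$ burns on day $i$, then $h_v\le i$. This holds for $s$. For any other vertex, $a_v\le i$. If $2^j\le i<2^{j+1}$, then $(v,j)$ is satisfied, as otherwise $v$ would have been protected. So $h_v\le a_v\le i<n$, and no terminal burns. The factor $O(\log n)$ is absorbed by decreasing $\epsilon$. \eprf

\section{Conclusions}\label{sec:conclusions}

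When a timed team plan misses its deadline, it is NP-hard to tell whether a named task bears any responsibility. Nevertheless, tasks within a factor $N^\epsilon$ of the highest responsibility can be found in randomised quasi-polynomial time, for arbitrary tabulated calendars. The argument applies to every staircase system.

Several questions remain. We do not know whether the same ratio can be achieved for all staircase systems in polynomial time, or whether a polylogarithmic ratio is possible. We have also assumed that the delays are known. When they are uncertain, the relevant notion is blame, that is, expected responsibility. Our algorithm finds highly responsible tasks in each context separately, which does not by itself identify a task with nearly the highest blame.

\end{document}
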